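\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Statement}{Statement}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\poly}{poly}

\title{The Approximability of Inspecting Parallel Lines\\ with Limited-Range Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drone that inspects pipes or power lines must return to its base before its battery runs out. If the segments to be inspected lie on one line, an optimal plan for one drone can be found in polynomial time. We study segments on $m$ lines of the Euclidean plane, such as the parallel rows of a solar plant. Assuming the Exponential Time Hypothesis, we prove that the inspection time has no polynomial-time constant-factor approximation, even for one drone and parallel lines. In fact, no factor $O((\log m)^{\gamma})$ with $\gamma<1/4$ is possible. We then give an $O(\log^2 m)$-approximation of the makespan for any number of drones and lines in any position, when the segments lie strictly within reach of the base. The algorithm never exceeds the battery range, and its number of arithmetic operations is polynomial in the input size, the number of drones and the minimum number of tours. Under the hypothesis, the best approximation factor thus lies between two fixed powers of $\log m$.
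\end{abstract}

\section{Introduction}

Many structures inspected by drones consist of long straight elements: the receiver tubes of a concentrated solar power plant, pipelines, or overhead cables. A battery allows a flight of length at most $L$, so the work has to be divided into tours that start and end at a base station. A drone may join or leave an element at any point, which makes the planning problem continuous \cite{campbell18,campbell21}.

The case of one line is well studied. Bereg et al.\ \cite{bereg} minimize in polynomial time the number of tours, or their total length, for a single drone. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura \cite{source} consider the makespan of a team. They prove NP-hardness for two drones and obtain a constant-factor approximation by distributing the tours of the single-drone optimum. A solar plant, however, has many rows. The same authors ask whether the continuous problem can be solved effectively on parallel lines, and they propose approximation algorithms for this configuration as future work.

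In this paper we answer that question, up to the exponent of a logarithm. Let $m$ be the number of lines that contain the segments.
\begin{itemize}
\item Assuming the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has approximation factor $O((\log m)^{\gamma})$ for any $\gamma<1/4$. This holds for parallel lines and any fixed number of drones, including one, and also for minimizing the number of tours (Theorem~\ref{thm:hard}).
\item For lines in any position and segments at distance less than $L/2$ from the base, the makespan and the number of tours can be approximated within $O(\log^2 m)$. The number of arithmetic operations is polynomial in the input size, the number of drones and the minimum number of tours (Theorem~\ref{thm:alg}).
\end{itemize}
So every fixed number of lines admits a constant factor, whatever the number of segments and the range, and under ETH no single constant works for all $m$.

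The hardness comes from the following effect. A tour that goes almost as far as the battery allows has little length to spare, and on its way back it can change line only slowly. A tour that turns earlier is more agile, but it cannot visit the farthest segments. Identical drones therefore behave like a fleet with many degrees of agility, and we show that such a fleet is hard to schedule.

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:prob} defines the problems. The lower bound is proved in Section~\ref{sec:hard} and the algorithm is given in Section~\ref{sec:alg}. Section~\ref{sec:concl} lists the remaining questions.

\section{Related Work}\label{sec:rw}

Arc routing with drones was introduced by Campbell et al.\ \cite{campbell18}. Versions with limited range and several drones have been treated by replacing each line with a polygonal chain and applying integer programming and heuristics \cite{campbell21,corberan}. Morandi et al.\ \cite{morandi} exclude constant factors for a different problem, in which a truck carries the drones and the metric is part of the input. We know of no earlier super-constant lower bound for covering segments of the Euclidean plane by tours of a common bounded length from one base.

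When the targets are $n$ points of a metric space, minimizing the number of tours is the Distance-Constrained Vehicle Routing Problem. For integer distances, Nagarajan and Ravi \cite{nr} give an $O(\log\min\{n,L\})$-approximation. Friggstad and Swamy \cite{fs} obtain $O(\min\{\mathrm{OPT},\log L/\log\log L\})$. Constant factors are known on trees \cite{nr,dmz}. The general bounds do not apply directly to segments, and they are not bounded in terms of $m$. Our algorithm uses the rounding theorem of \cite{fs} and the orienteering algorithm of Blum et al.\ \cite{blum} as subroutines. The notions of excess and regret come from these two papers, and our bottom-up clustering follows the algorithms for trees.

The reduction also borrows several ideas. Its nested time intervals, one family for each class of vehicles, are modeled on the integrality gap of Gupta, Kumar and Panigrahi \cite{gkp} for the weighted $k$-server problem. Encoding labels by set systems goes back to Lund and Yannakakis \cite{ly}. Reductions whose size is exponential in the square root of the formula size were used by Aaronson, Impagliazzo and Moshkovitz \cite{aim}. The new ingredients are the game in the proof of Lemma~\ref{lem:descent} and the geometric construction of Section~\ref{sec:constr}.

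\section{Problems Statement}\label{sec:prob}

Let $\alpha$ be a set of $n$ segments contained in $m\ge2$ lines, where segments on the same line are disjoint. Let $B$ be the base and $L$ the range, and put $H=L/2$. The data are rational and $N$ denotes their size in bits. We assume that every point of $\alpha$ is at distance less than $H$ from $B$. A \emph{tour} is a closed polygonal path through $B$ of length at most $L$. We write $\ell(\cdot)$ for the length of a path or the total length of a set of tours.

\begin{Problem}
$k$-Min-Makespan: find sets of tours $T_1,\dots,T_k$ whose union covers $\alpha$, minimizing $\max_j\ell(T_j)$.
\end{Problem}

\begin{Problem}
Mintour: cover $\alpha$ with the minimum number $\tau^*$ of tours.
\end{Problem}

\begin{Rem}
For $k=1$ the first problem is the Minsum problem of \cite{bereg}. The number $\tau^*$ can be exponential in $N$, so, as in \cite{bereg,source}, the running time of our algorithm depends on the number of tours. Our hard instances satisfy $\tau^*\le n$, so the lower bound also applies to such algorithms.
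\end{Rem}

We use ETH through the following consequence \cite{ipz}: for no $\epsilon>0$ can 3SAT formulas of size $\nu$ be decided in time $2^{O(\nu^{1-\epsilon})}$.

\section{Hardness of Approximation}\label{sec:hard}

We first prove hardness for a combinatorial problem, and then draw its instances on parallel lines.

\subsection{The Lane Assignment Problem}

\begin{Problem}
Lane Assignment: we are given a set $\Lambda$ of \emph{lanes}, positive integers $c_1,\dots,c_K$ with $K\ge2$ and $c_{j+1}\ge2c_j$, and a rooted tree. The root has level $K$, the children of a node of level $j$ have level $j-1$, and the leaves are the nodes of level $1$. Each leaf \emph{requests} a set of lanes. A \emph{$\lambda$-plan} assigns at most $\lambda c_j$ lanes to each node of level $j$, so that every lane requested by a leaf is assigned to that leaf or to one of its ancestors. The goal is to find a plan with small $\lambda$.
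\end{Problem}

We reduce from Label Cover. An instance consists of a bipartite graph $(U,V,E)$, alphabets $\Gamma$ and $\Sigma$, and a map $\pi_e:\Gamma\to\Sigma$ for each edge. A labeling $\varphi$, with values in $\Gamma$ on $U$ and in $\Sigma$ on $V$, satisfies $e=uv$ if $\pi_e(\varphi(u))=\varphi(v)$.

\begin{theorem}[Moshkovitz and Raz {\cite[Theorem 11]{mr}}; see also {\cite[Theorem 2.2]{rub}}]\label{thm:mr}
For every $\eta=\eta(\nu)>0$, a 3SAT formula of size $\nu$ can be reduced to a bi-regular Label Cover instance with $\nu^{1+o(1)}\poly(1/\eta)$ vertices, in which $|\Gamma|\le2^{\poly(1/\eta)}$ and the degrees $\Delta_U,\Delta_V$ and $|\Sigma|$ are at most $\poly(1/\eta)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than $\eta|E|$ edges. The reduction takes time polynomial in $\nu$ and in the size of its output.
\end{theorem}

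\begin{proposition}\label{prop:lanes}
Fix $0<\gamma<1/4$, and let $\lambda$ be the least power of two with $\lambda\ge16(\log\nu)^\gamma$. From a 3SAT formula of size $\nu$ one can build, in time $2^{\nu^{1/2+o(1)}}$, a Lane Assignment instance with
\[
c_K\le|\Lambda|\le\nu^{1+o(1)}\qquad\text{and}\qquad c_K/c_1\le\nu^{1/2+o(1)} .
\]
The instance has a $1$-plan if the formula is satisfiable, and no $\lambda$-plan otherwise.
\end{proposition}

The rest of this subsection proves the proposition. Set
\[
d=16\lambda,\qquad t=d^2,\qquad p=8\lambda d,\qquad \eta=\frac1{4dtp^t},
\]
and apply Theorem~\ref{thm:mr}. Then set
\[
\kappa=d\lceil2d\ln|\Sigma|\rceil+1,\qquad K=2\kappa+1,\qquad b_j=(128\lambda\kappa)^j,\qquad M=\Delta_U\big\lceil\sqrt{|U|}\big\rceil .
\]

\paragraph{Lanes.} Let $q$ be the least power of two with $q\ge\max\{p,|\Sigma|\}$. Regard $\Sigma$ as a subset of the field $\mathbb F_q$, and fix $Z_0\subset\mathbb F_q$ of size $q/p$. Let $\mathcal G$ be the set of polynomials over $\mathbb F_q$ of degree less than $2t$, and put $\Sigma_g=\{a\in\Sigma:g(a)\in Z_0\}$. For a random $g\in\mathcal G$, the events $a\in\Sigma_g$ have probability $1/p$ and are $2t$-wise independent. For each pair $(v,g)\in V\times\mathcal G$ we create $2\Delta_Vb_K$ lanes. The capacities are
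\[
c_j=2Mb_j\quad(j<K),\qquad c_K=|\Lambda|/p=2|E|\,|\mathcal G|\,b_K/p\ \ge\ 2Mb_K .
\]

\paragraph{Tree.} An \emph{offer} of level $j<K$ is a set of at most $dMb_j$ triples $(x,e,D)$, where $x$ is a lane of some pair $(v,g)$, $e$ is an edge at $v$, and $D\subseteq\Sigma$. The offer is \emph{legal} if
\begin{equation}\label{eq:legal}
\sum_{u\in U}\ \max_{\sigma\in\Gamma}\ \big|\{(x,e,D)\text{ in the offer}: e\text{ is incident to }u,\ \pi_e(\sigma)\in D\}\big|\le c_j .
\end{equation}
Every node of level $j+1$ has one child for each legal offer of level $j$. The \emph{residue} of a lane $x$ of $(v,g)$ at a node is obtained from $\Sigma\setminus\Sigma_g$ by removing every set $D$ offered with $x$ on the path from the root to that node. A leaf requests the lanes whose residue is empty.

\paragraph{Size.} The logarithms of $1/\eta$ and $q$ are $O(\lambda^2\log\lambda)$, so those of $|\mathcal G|$ and $b_K$ are $O(\lambda^4\log^2\lambda)=o(\log\nu)$. All four numbers are therefore $\nu^{o(1)}$. Both $M$ and $|E|/M$ are at most $\nu^{1/2+o(1)}$, which gives the bounds on $|\Lambda|$ and $c_K/c_1$. There are at most $(1+|\Lambda||E|2^{|\Sigma|})^{dMb_K}$ offers of each level. Hence the tree can be built in time $2^{\nu^{1/2+o(1)}}$.

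\begin{lemma}
If a labeling $\varphi$ satisfies all edges, there is a $1$-plan.
\end{lemma}
\begin{proof}
Assign to the root the lanes of all pairs $(v,g)$ with $\varphi(v)\in\Sigma_g$; there are $c_K$ of them. Assign to any other node the lanes $x$ for which its offer contains a triple $(x,uv,D)$ with $\varphi(v)\in D$. By \eqref{eq:legal} there are at most $c_j$. If a lane of $(v,g)$ has empty residue at a leaf, then $\varphi(v)$ lies in $\Sigma_g$ or in a set offered with that lane. So the lane is assigned on the path to the leaf.
\end{proof}

From now on suppose that no labeling satisfies more than $\eta|E|$ edges. Fix any assignment of at most $\lambda c_j$ lanes to each node of level $j$. A pair $(v,g)$ is \emph{marked} if more than half of its lanes are assigned to the root. A vertex $v$ is \emph{heavy} if more than half of its pairs are marked, and \emph{light} otherwise.

\begin{lemma}\label{lem:lists}
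There are sets $I(v)\subseteq\Sigma$, with $I(v)=\Sigma$ for heavy $v$, such that:
\begin{itemize}
\item[a)] If $v$ is light and $F\subseteq\Sigma\setminus I(v)$ has at most $t$ elements, then $F\subseteq\Sigma_g$ for some unmarked pair $(v,g)$.
\item[b)] The numbers $\agr(u)=\max_{\sigma\in\Gamma}|\{e=uv:\pi_e(\sigma)\in I(v)\}|$ satisfy $\sum_{u}\agr(u)\le|E|/d$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v$ be light. Call a nonempty set $F\subseteq\Sigma$ of size at most $t$ \emph{blocked} if $(v,g)$ is marked whenever $F\subseteq\Sigma_g$. Take a maximal family of pairwise disjoint blocked sets $F_1,\dots,F_s$, and let $I(v)$ be their union. Maximality gives a). The events $F_i\subseteq\Sigma_g$ are pairwise independent and have probability at least $p^{-t}$. By Chebyshev's inequality, the probability that none occurs is at most $p^t/s$. None occurs when $(v,g)$ is unmarked, so $s\le2p^t$ and $|I(v)|\le2tp^t$.

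More than a quarter of the lanes of a heavy vertex are assigned to the root. So at most a fraction $4\lambda/p=1/(2d)$ of the vertices of $V$ are heavy, and their edges contribute at most $|E|/(2d)$ to the sum in b). Now label each $u$ with a maximizing $\sigma$, and each light $v$ with a random element of $I(v)$, or arbitrarily if $I(v)$ is empty. Every other edge counted in the sum is satisfied with probability at least $1/(2tp^t)$. There are therefore at most $2tp^t\eta|E|=|E|/(2d)$ such edges.
\end{proof}

\begin{lemma}\label{lem:descent}
The assignment is not a $\lambda$-plan.
\end{lemma}
\begin{proof}
We descend from the root to a leaf with an unserved request. Take the $\lceil\sqrt{|U|}\rceil$ vertices of $U$ with the smallest values of $\agr$, and \emph{select} their $M$ edges. These values sum to at most $M/d$. In particular, at most $M/d\le M/16$ selected edges have a heavy endpoint, and we discard them.

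For each remaining selected edge $e=uv$ and each unmarked pair $(v,g)$, \emph{reserve} for $e$ a set of $b_K$ lanes of $(v,g)$ that are not assigned to the root. There are at least $\Delta_Vb_K$ such lanes, so different edges can receive different lanes.

At a node of level $j$, a set $X\subseteq\Sigma$ is \emph{available} for $e$ if at least $b_j/4$ lanes reserved for $e$ have their residue contained in $X$ and are assigned neither to this node nor to an ancestor. At the root, $\Sigma\setminus\Sigma_g$ is available for each unmarked $(v,g)$. It suffices to reach a leaf at which $\emptyset$ is available for some edge.

\emph{Moves.} Suppose we are at a node of level $j+1$. A \emph{move} of $e=uv$ consists of available sets $X_1,\dots,X_d$, not necessarily distinct, and pairwise disjoint sets $D_1,\dots,D_d\subseteq\Sigma\setminus I(v)$. For each $i$ choose a batch of $b_j$ lanes among those that make $X_i$ available. Since $b_{j+1}/4\ge db_j$, the batches can be chosen disjoint. For every lane $x$ in batch $i$, form the triple $(x,e,D_i\cup I(v))$.

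Each edge makes at most one move, and all the triples together form an offer. For a label $\sigma$ of $u$, the edge $e$ contributes at most $b_j$ to \eqref{eq:legal} if $\pi_e(\sigma)\notin I(v)$, and at most $db_j$ otherwise. The total is at most $Mb_j+(M/d)\,db_j=c_j$. So the offer is legal, and we descend to the corresponding child.

We say that $e$ is \emph{hit} if at least $db_j/2$ of its reserved lanes are assigned to this child, and \emph{ruined} if more than $b_{j+1}/8$ are. These definitions have two consequences.
\begin{itemize}
\item If $e$ is not ruined, its available sets stay available, because $b_{j+1}/8\ge b_j/4$.
\item If $e$ moves and is not hit, more than half of some batch $i$ stays unassigned. Then $X_i\setminus(D_i\cup I(v))$ becomes available, and we call the move \emph{successful}.
\end{itemize}
The child is assigned at most $2\lambda Mb_j$ lanes. Hence at most $M/4$ edges are hit and at most $M/(8\kappa)$ are ruined at each level.

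\emph{Strategy.} An edge repeats an unsuccessful move, and stops forever if it is ruined. It constructs available sets $X_1,\dots,X_d$ such that the sets $F_i=X_i\setminus I(v)$ are pairwise disjoint and have fewer than $d$ elements each.

Suppose $X_1,\dots,X_{i-1}$ have been constructed. By Lemma~\ref{lem:lists}~a), some unmarked $(v,g)$ satisfies $F_1\cup\dots\cup F_{i-1}\subseteq\Sigma_g$. Start with $X=\Sigma\setminus\Sigma_g$. While $|X\setminus I(v)|\ge d$, make the move that uses $d$ copies of $X$ and a partition of $X\setminus I(v)$ into $d$ parts whose sizes differ by at most one. After a success, replace $X$ with the new available set. This multiplies $|X\setminus I(v)|$ by at most $1-1/(2d)$, so we obtain $X_i$ after at most $\lceil2d\ln|\Sigma|\rceil$ successes.

The last move uses $X_1,\dots,X_d$ with $D_i=F_i$. Its success makes $\emptyset$ available. Thus $\kappa$ successful moves suffice.

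The descent has $2\kappa$ steps. During it, fewer than $M/2$ edges are hit more than $\kappa$ times, and at most $M/4$ are ever ruined. At most $M/16$ were discarded. Some selected edge is in none of these three groups, and $\emptyset$ is available for it at the leaf.
\end{proof}

This completes the proof of Proposition~\ref{prop:lanes}.

\subsection{The construction}\label{sec:constr}

Take a Lane Assignment instance with lanes $1,\dots,\mu$ and a tree with $S$ nodes, and let $C\ge1$ be an integer. We draw many copies of the tree, called \emph{tests}, with vertical segments, and put the base far above them. The tests are grouped into $2R$ \emph{phases} of increasing height.

\begin{itemize}
\item \emph{Step 1: parameters.} Let $a_0=0$ and $a_j=\sum_{i\le j}\lceil c_i/c_1\rceil$. Then $a_1=1$ and $a_j\le4c_j/c_1$. Put
\[
R=a_K,\qquad \tau_0=2Rc_1,\qquad Y=C\tau_0+1,\qquad Z=16\mu^2S^2RY .
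\]
Define heights $A_1=1$ and $A_{i+1}=(ZA_i)^{2Y+1}$ for $1\le i\le2R$.

\item \emph{Step 2: tests.} Each phase $i$ with $R\le i\le2R$ has $Y$ tests, one for each \emph{width} $w=(ZA_i)^f$, $1\le f\le Y$. In a test of width $w$, lane $g$ is the vertical line $x=gw$. For this test define
\[
\beta_j=A_{i-a_j+1},\qquad s_{j+1}=\frac{w^2}{8\beta_j}\quad(1\le j<K),\qquad s_1=\frac{s_2}{2S}=\frac{w^2}{16SA_i}.
\]
Since $\beta_j\le\beta_{j-1}/Z$ for $j\ge2$, we have $s_j\le s_{j+1}/(2S)$ for all $j<K$. Also $w\le s_2$ and $s_K\le w^2$.

\item \emph{Step 3: slabs.} In each test, every node of level $j$ receives a horizontal \emph{slab} of height $s_j$ and a horizontal \emph{gap} immediately below it. The gap of the root is $w^2\le y\le2w^2$. Inside the slab of a node of level $j+1$ we stack, for each child in turn, a gap of height $s_{j+1}/(2S)$ and the slab of the child. They fit by Step 2.

\item \emph{Step 4: segments and base.} For every test, every leaf and every lane requested by that leaf, $\alpha$ contains the part of the lane inside the slab of the leaf. Finally, $H=A_{2R+1}^2$, $B=(0,H)$ and $L=2H$.
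\end{itemize}

A test of width $w$ lies between the heights $w^2$ and $3w^2$. So the tests of phase $i$ occupy disjoint ranges of heights, above $ZA_i$ and below $A_{i+1}$. Both coordinates of every point of $\alpha$ are less than $\sqrt H$.

The \emph{excess} of a directed path is its length minus its gain in height. It is nonnegative and additive under concatenation. A straight step with horizontal displacement $x$ and rise $y>0$ has excess
\begin{equation}\label{eq:excess}
\sqrt{x^2+y^2}-y=\frac{x^2}{\sqrt{x^2+y^2}+y}\le\frac{x^2}{2y}.
\end{equation}
In particular, the step to $B$ from any point of $[0,\sqrt H]^2$ has excess at most $1$. As all segments lie above height $2$, they are at distance less than $H$ from $B$, and each can be covered by one tour.

\subsection{Main Theorem}

The construction has the following two properties, which are proved in the next subsection.

\begin{Statement}\label{st:1}
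If there is a $1$-plan, then $\alpha$ can be covered by $\tau_0$ tours.
\end{Statement}

\begin{Statement}\label{st:2}
If $\alpha$ can be covered by at most $C\tau_0$ tours, then there is a $16C$-plan.
\end{Statement}

\begin{theorem}\label{thm:hard}
Assume ETH, and fix $k\ge1$ and $0\le\gamma<1/4$. For segments on $m$ parallel lines, neither $k$-Min-Makespan nor Mintour has a polynomial-time algorithm with approximation factor $O((\log m)^\gamma)$ or $O((\log\log N)^\gamma)$. In particular, neither has a polynomial-time constant-factor approximation.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:lanes} with an exponent strictly between $\gamma$ and $1/4$, and then the construction with $C=\lambda/16$. We have $R\le\nu^{1/2+o(1)}$ and $\tau_0\le8c_K$. So $Y$ and the number of lines, $m\le2RY\mu$, are polynomial in $\nu$. From Step 1,
\[
\log A_{2R+1}\le(2Y+2)^{2R}\log Z\le2^{\nu^{1/2+o(1)}}.
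\]
Hence $N$ and the time of the reduction are at most $2^{\nu^{1/2+o(1)}}$. For large $\nu$, either of the factors in the theorem is at most $C/4$, and $k\le\tau_0$.

Run the supposed algorithm and count the tours in its output that meet $\alpha$. Each has length at least $L/2$. If the formula is unsatisfiable, there are more than $C\tau_0$ of them, by Statement~\ref{st:2}.

If it is satisfiable, Statement~\ref{st:1} gives $\tau^*\le\tau_0$ and a makespan of at most $\lceil\tau_0/k\rceil L\le2\tau_0L/k$. An algorithm for the makespan then returns tours of total length at most $C\tau_0L/2$. For either problem, the count is at most $C\tau_0$. This decides 3SAT in time $2^{\nu^{1/2+o(1)}}$, contradicting ETH.
\end{proof}

\subsection{Proofs of Statement 1 and Statement 2}

\begin{proof}[\bf Proof of Statement~\ref{st:1}]
For each $i'=1,\dots,2R$ we use $c_1$ tours of \emph{date} $i'$. Each flies from $B$ straight down to $(0,ZA_{i'})$, climbs past all the tests above this point, and then flies straight to $B$. While climbing it moves vertically, except in the gaps specified next.

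In a test of phase $i$, the tours with $i-a_j<i'\le i-a_{j-1}$ are in charge of level $j$. There are $c_1\lceil c_j/c_1\rceil\ge c_j$ of them. In the gap of each node of level $j$, they move in straight lines so as to occupy all the lanes assigned to this node. They stay on these lanes throughout its slab. By the definition of a plan, all segments are covered.

Consider a tour of date $i'$ in charge of level $j$. Its horizontal displacement in a gap is at most $\mu w$. If $j<K$, then by \eqref{eq:excess} the gap adds an excess of at most
\[
\frac{\mu^2w^2S}{s_{j+1}}=8\mu^2S\beta_j\le8\mu^2SA_{i'} .
\]
If $j=K$, it adds at most $\mu^2/2$. There are at most $2RY$ tests with $S$ gaps each. So the whole way up has excess at most $ZA_{i'}+1$, and the tour has length at most $2(H-ZA_{i'})+ZA_{i'}+1\le L$.
\end{proof}

For Statement~\ref{st:2}, consider a tour whose lowest point has height $y_0$. It splits into two paths from that point to $B$, which we call its \emph{legs}. Their excesses sum to at most $L-2(H-y_0)=2y_0$. In particular $y_0\ge0$.

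\begin{lemma}\label{lem:legs}
Fix a test, and a leg of a tour whose lowest point has height $y_0$.
\begin{itemize}
\item[a)] If $j\ge2$ and $y_0<\beta_{j-1}$, the leg meets at most one lane of the test inside each slab of level $j$.
\item[b)] If $y_0<s_1/2$, the part of the leg inside the slab of a leaf has length at most $2s_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Two points of a slab of level $j\ge2$ that lie on different lanes have horizontal distance at least $w$ and vertical distance at most $s_j$. Since $w\le s_j$, any path between them has excess at least
\[
\sqrt{w^2+s_j^2}-s_j\ge\frac{w^2}{3s_j}=\frac83\beta_{j-1}>2y_0 .
\]
This proves a). For b), the subpath between the first and the last visit to the slab has length at most $s_1+2y_0$.
\end{proof}

\begin{proof}[\bf Proof of Statement~\ref{st:2}]
Delete the tours that miss $\alpha$. The \emph{date} of a remaining tour is the least $i\ge1$ with $y_0<A_{i+1}$. Let $F(i)$ be the number of tours of date at most $i$, and put $\theta=2Cc_1$. Then $F(2R)\le C\tau_0=\theta R$.

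First we choose a phase. Let $i\in\{0,\dots,2R\}$ minimize $F(i)-\theta i$. This expression is at most $-\theta R$ at $2R$, and greater than $-\theta R$ at every index below $R$. So $i\ge R$, and by minimality
\[
F(i)-F(i-a)\le\theta a\qquad(0\le a\le i).
\]
For $j<K$, let \emph{class} $j$ consist of the tours with date in $(i-a_j,i-a_{j-1}]$. Let class $K$ consist of those with date at most $i-a_{K-1}$. Every class $j$ has at most $\theta a_j\le8Cc_j$ tours. Tours of date greater than $i$ do not reach the tests of phase $i$.

Next we choose a test. Associate with each test of phase $i$ the interval
\[
[\,s_1/2,\ 3w^2\,]=[\,w^2/(32SA_i),\ 3w^2\,].
\]
Consecutive values of $w^2$ have ratio $(ZA_i)^2>96SA_i$, so these intervals are disjoint. There are $Y>C\tau_0$ of them. Hence one contains the height $y_0$ of no tour, and we fix its test. Every tour that reaches this test has $y_0<s_1/2$.

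Assign to each node of level $j\ge2$ the lanes met inside its slab by tours of class $j$. These tours have $y_0<A_{i-a_{j-1}+1}=\beta_{j-1}$. By Lemma~\ref{lem:legs}~a), the node receives at most two lanes per tour, and so at most $16Cc_j$ lanes.

Assign to each leaf the lanes that it requests and that are not assigned to an ancestor. No tour of class $j\ge2$ meets the corresponding segments, so they are covered by class $1$. Each of them has length $s_1$. Class $1$ has at most $2\theta$ legs, so by Lemma~\ref{lem:legs}~b) there are at most $4\theta=8Cc_1$ such segments. We have obtained a $16C$-plan.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

In this section the lines need not be parallel. Arithmetic operations and square roots are counted at unit cost.

\begin{theorem}\label{thm:alg}
For segments on $m\ge2$ lines, all at distance less than $L/2$ from the base, $k$-Min-Makespan and Mintour can be approximated within a factor $O(\log^2m)$ in time polynomial in $N$, $k$ and $\tau^*$.
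\end{theorem}

For a point $p$, let $r(p)=|Bp|$, and call $h(p)=H-r(p)$ its \emph{depth}. The point is \emph{far} if $r(p)\ge H/2$. Let $\tau\le\tau^*$ be the minimum number of tours that cover the far points of $\alpha$. The main task is to cover these points with $O(\tau\log^2m)$ tours. We cut the segments into pieces, compute a fractional cover of the pieces, divide it into clusters of weight $O(m)$, and round each cluster separately.

\subsection{Spokes and regret}

A \emph{spoke} is a path that starts at $B$ and has length at most $H$. A tour is the union of two spokes, and a spoke flown out and back is a tour. So it is enough to count spokes. The \emph{regret} of a path $P$ from $u$ to $v$ is
\[
\reg(P)=\ell(P)-\big(r(v)-r(u)\big).
\]
It is nonnegative and additive. We write $\reg(u,v)$ for the regret of the straight path, which is the smallest possible. The following facts are standard; compare \cite[Lemma 2.2]{fs}.

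\begin{lemma}\label{lem:split}
\emph{a)} If a spoke $P$ contains $p$, then $\reg(P)\le2h(p)$.

\emph{b)} For any path $P$ and $\delta>0$, the points of $P$ of depth at least $\delta$ can be covered by $\lfloor\reg(P)/\delta\rfloor+1$ spokes.
\end{lemma}
\begin{proof}
a) The end $z$ of $P$ satisfies $|pz|\le h(p)$, so $\reg(P)\le h(z)\le2h(p)$.

b) Cut $P$ into that many subpaths of regret at most $\delta$. Trim each one to its first and last points of depth at least $\delta$, and join $B$ to the first point. If $z$ is the last point, the resulting path has length at most $r(z)+\delta\le H$.
\end{proof}

\subsection{Cutting the segments into pieces}

The far points of $\alpha$ form at most $2n$ segments on each of which $r$ is monotone. Isolated far points lie on the circle $r=H/2$, and we leave them to the final step. Call one of these segments \emph{steep} if its line passes within distance $H/4$ of $B$, and \emph{flat} otherwise. Let $\delta_0$ be the least depth in $\alpha$; note that $\log(H/\delta_0)$ is polynomial in $N$. For a subsegment $s$, let $h(s)$ be its least depth.

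We cut each flat segment, starting at its end of least depth, into \emph{pieces} $s$ with $\ell(s)=h(s)/2$. The last piece may be shorter.

For the steep segments, let $\mathcal K$ consist of $0$ and the depths of their endpoints. Define
\[
y_0=\delta_0,\qquad y_{i+1}=y_i+\tfrac14\max\{\delta_0/n,\ \mathrm{dist}(y_i,\mathcal K)\},
\]
until $H/2$ is exceeded. A \emph{ring} is the set of points with depth in $[y_i,y_{i+1}]$, and its \emph{width} is $y_{i+1}-y_i\le y_i/4$. There are $O(n\log(nH/\delta_0))$ rings, and each is at least $3/4$ as wide as its neighbors. The pieces of a steep segment are its intersections of positive length with the rings.

A steep piece makes an angle of at most $30^\circ$ with the radial direction, so its length is at most twice the width of its ring. If it does not cross the whole ring, we call it \emph{short}. Its ring then has a point of $\mathcal K$ as an interior depth, and hence has width $\delta_0/(4n)$. So the short pieces have total length at most $2\delta_0$.

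Every piece satisfies $\ell(s)\le h(s)/2$. In particular, each piece can be traversed by a spoke of its own.

\begin{lemma}\label{lem:pieces}
The number of pieces is polynomial in $N$ and $\tau$. There are $O(\tau)$ spokes such that each piece is traversed from end to end by one of them.
\end{lemma}
\begin{proof}
Take at most $2\tau$ spokes that cover the pieces, each meeting some piece. For such a spoke $P$, let $\delta_P\ge\delta_0$ be the least depth of a point of $\alpha$ on $P$. Then $\reg(P)\le2\delta_P$, and every piece met by $P$ has $h(s)\ge2\delta_P/3$.

Travel at an angle $\phi$ to the outward radial direction has regret $1-\cos\phi$ per unit length. On a line at distance $\xi$ from $B$ we have $\sin\phi=\xi/r$. Along a flat piece the rate is therefore at least $1/32$, so $P$ runs along flat pieces for a length of at most $64\delta_P$. A flat piece met by $P$, other than the last of its segment, has length at least $\delta_P/3$. Adding the fractions of these pieces covered by each spoke shows that there are $O(\tau+n)$ flat pieces. This proves the first claim.

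Choose a random \emph{sample point} on every piece. On flat and short pieces it is uniform. For each ring choose one uniform depth, and sample all its other steep pieces at that depth. Almost surely the sample points are distinct, and for each piece some spoke runs along it through its sample point. Assign the piece to one such passage of one spoke $P$. Call the piece \emph{regular} if it is steep, it is not short, and this passage is the first time that $P$ reaches the depth of the sample point.

\emph{Irregular pieces.} At the sample point of each irregular piece $s$, insert into $P$ a closed detour of length $2\ell(s)$ that traverses $s$. The flat pieces assigned to $P$ have expected total length at most $64\delta_P$, and the short ones have total length at most $2\delta_P$. For the others, let $n_P(y)$ be the number of times that $P$ has depth $y$. Then
\[
\int\max\{n_P(y)-1,0\}\,dy\le\ell(P)-\max_{p\in P}r(p)\le\reg(P),
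\]
so their expected total length is at most $2\reg(P)$. The path with detours thus has expected regret $O(\delta_P)$.

\emph{Regular pieces.} Along a steep piece $s$ the outward rate of regret is $\Theta(\xi^2/H^2)$, and the inward rate is larger. The probability that $s$ is assigned to $P$ is at most twice the fraction of $s$ along which $P$ runs. Hence the outward regrets of the regular pieces of $P$ have expected sum $O(\reg(P))$.

Each ring contains at most one regular piece of $P$. Divide these pieces into two sequences according to the parity of the ring. Let $s_1,s_2,\dots$ be one sequence, in order of increasing distance from $B$. Let $u_i$, $p_i$ and $v_i$ be the inner end, the sample point and the outer end of $s_i$. Consider the path $B,u_1,v_1,u_2,v_2,\dots$

To bound its regret, let $u,v$ be far points of positive depth with $\Delta=r(v)-r(u)>0$, and let $\omega=H\cdot\angle uBv$. The law of cosines gives $|uv|^2=\Delta^2+\Theta(\omega^2)$, and so
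\begin{equation}\label{eq:reg}
\reg(u,v)=\Theta\Big(\frac{\omega^2}{\omega+\Delta}\Big).
\end{equation}
Compare the pair $(v_i,u_{i+1})$ with the three pairs $(u_i,v_i)$, $(p_i,p_{i+1})$ and $(u_{i+1},v_{i+1})$. Its value of $\omega$ is at most the sum of their values. Its value of $\Delta$ is at least a quarter of each of theirs, because at least one whole ring separates $s_i$ from $s_{i+1}$. By \eqref{eq:reg},
\[
\reg(v_i,u_{i+1})=O\big(\reg(u_i,v_i)+\reg(p_i,p_{i+1})+\reg(u_{i+1},v_{i+1})\big).
\]
The points $p_i$ occur in order along $P$, so $\sum_i\reg(p_i,p_{i+1})\le\reg(P)$. This path therefore also has expected regret $O(\delta_P)$.

Apply Lemma~\ref{lem:split}~b) with $\delta=2\delta_P/3$ to the three paths obtained from $P$. Each cut interrupts the traversal of at most one assigned piece, which we give its own spoke. So $P$ is replaced by $O(1)$ spokes in expectation, and some choice of sample points gives $O(\tau)$ spokes in total.
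\end{proof}

\subsection{A fractional cover and its rounding}

Build a graph $G$ as follows. Join $B$ and all the endpoints of pieces to one another by edges of Euclidean length. For each piece $s$, add a \emph{client}, located at its midpoint and adjacent only to its two ends, by edges of length $\ell(s)/2$. Distances in $G$ are at least the Euclidean ones, with equality between vertices that are not clients.

A \emph{$G$-spoke} is a path of length at most $H$ that starts at $B$ and visits clients, in the shortest-path metric of $G$. The regret of a path in this metric is defined using distances from $B$ in $G$. For a $G$-spoke $P$, let $\delta(P)$ be the least value of $h(s)$ among its clients. The client of $s$ is at distance at least $H-5h(s)/4$ from $B$. So the proof of Lemma~\ref{lem:split}~a) shows that $P$ has regret at most $3\delta(P)$.

A weighted family of paths \emph{covers} a client if the paths through it have total weight at least $1$. We use two known results about finite metric spaces with a root.

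\begin{theorem}[Blum et al.\ \cite{blum}]\label{thm:orient}
Given rewards on the points and a length bound, one can find in polynomial time a rooted path within the bound that collects a constant fraction of the maximum possible reward.
\end{theorem}

\begin{theorem}[Friggstad and Swamy {\cite[Theorem 3.2]{fs}}]\label{thm:fs}
Suppose a set of points is covered by a family of rooted paths of regret at most $\rho$, with total weight $W$. Then one can find in polynomial time at most $15W+1$ rooted paths of regret at most $\rho$ that visit all these points.
\end{theorem}

\begin{lemma}\label{lem:frac}
In time polynomial in $N$ and $\tau$, one can find a family of $G$-spokes of total weight $O(\tau)$ that covers all clients.
\end{lemma}
\begin{proof}
We use multiplicative weights. Let $n'$ be the number of clients, and give each a reward of $1$. Repeatedly find a $G$-spoke by Theorem~\ref{thm:orient} and halve the rewards of its clients. By Lemma~\ref{lem:pieces}, each round removes a fraction $\Omega(1/\tau)$ of the total reward. After $O(\tau\log2n')$ rounds the total is at most $1/(2n')$, and we stop. Every client has then been visited at least $\log_2 2n'$ times. Give each chosen path the weight $1/\log_2 2n'$.
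\end{proof}

\begin{lemma}\label{lem:round}
If a family of $G$-spokes of total weight $W\ge1$ covers a set of clients, their pieces can be covered in polynomial time by $O(W\log^2 2W)$ spokes.
\end{lemma}
\begin{proof}
Sort the paths by increasing $\delta(P)$. Divide them into $q=\lceil2W\rceil$ consecutive groups of weight at most $1/2$, splitting the weight of a path when necessary. Let $\delta_i$ be the largest value of $\delta(P)$ in group $i$, and let $b=\lfloor\log_2q\rfloor+1$.

For a piece $s$, let $i(s)$ be the number of indices $i\ge1$ with $\delta_i\le h(s)$. No path in a group after $i(s)+1$ visits its client. So the groups $1,\dots,i(s)$ give this client weight at least $1/2$. The set $\{1,\dots,i(s)\}$ is a union of at most $b$ dyadic intervals. Assign $s$ to one whose groups give its client weight at least $1/(2b)$.

Consider a dyadic interval with at least one assigned piece. Let $i$ be its last index and $W'$ its weight. Its paths have regret at most $3\delta_i$, and its pieces have $h(s)\ge\delta_i$. Shortcut the paths to the assigned clients and multiply their weights by $2b$. Theorem~\ref{thm:fs} gives $O(bW')$ paths of regret at most $3\delta_i$ through these clients.

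Expand such a path into edges of $G$. Delete its last edge and give the last piece its own spoke. Every other visit to a client either traverses the piece $s$, or is a closed excursion that contributes $\ell(s)$ to the regret. In the second case we double the excursion so that it covers $s$. We obtain a path in the plane of regret at most $6\delta_i$, and Lemma~\ref{lem:split}~b) covers its assigned pieces with $7$ spokes.

Each group lies in at most $b$ of the dyadic intervals used, so the total is $O(b^2W)$.
\end{proof}

\subsection{Clustering}

It remains to replace $\log W$ with $\log m$. This is the only step that uses the number of lines.

\begin{proposition}\label{prop:far}
The pieces can be covered by $O(\tau\log^2m)$ spokes in time polynomial in $N$ and $\tau$.
\end{proposition}
\begin{proof}
Take the family of Lemma~\ref{lem:frac}, of weight $W=O(\tau)$. Let $z_P$ be the location of the last client of $P$. Build a quadtree on the square of side $2H$ centered at $B$, down to the first level with side at most $\delta_0$, keeping only the squares that contain some $z_P$.

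Process the squares from the bottom up. If the paths that end in a square $Q$ and are not yet in a cluster have weight at least $m$, we \emph{close} $Q$ and these paths form its \emph{cluster}. The paths left at the end form one more cluster. At most $W/m$ squares are closed. Every cluster has weight less than $4m$, except possibly those of closed leaves.

Let $Q$ be a closed square with side $\sigma$ and center $c$. A piece $s$ is \emph{attached} to $Q$ if $h(s)\ge\sigma$ and some path $P$ in the cluster of $Q$ visits its client. The midpoint $p$ of such a piece satisfies $|pz_P|\le h(p)$, and so $|pc|\le h(p)+\sigma$.

On one line, let $p_1$ and $p_2$ be the extreme midpoints of pieces attached to $Q$, with $h(p_2)\le h(p_1)$. Then
\[
\reg(p_1,p_2)\le|p_1c|+|cp_2|-h(p_1)+h(p_2)\le2h(p_2)+2\sigma\le4h(p_2).
\]
Since $r$ is convex, every point between $p_1$ and $p_2$ has depth at least $h(p_2)$. By Lemma~\ref{lem:split}~b), five spokes cover the segment $p_1p_2$. Two more cover the extreme pieces. Over all lines and all closed squares, the attached pieces need at most $7m\cdot W/m=7W$ spokes.

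Now let $s$ be attached to no square. Let $\sigma$ be the largest side in the quadtree with $\sigma\le h(s)$, so that $\sigma>h(s)/2$. A path through the client of $s$ ends within distance $5h(s)/4<5\sigma/2$ of its midpoint, and hence in one of at most $36$ squares of side $\sigma$. As $s$ is not attached, the path is still in no cluster after that square has been processed. All the paths that end in one square and are in no cluster at that moment later join the same cluster.

So the paths through the client belong to at most $36$ clusters, none of them that of a closed leaf. Assign $s$ to one that gives its client weight at least $1/36$. For each cluster with an assigned piece, multiply the weights by $36$ and apply Lemma~\ref{lem:round}. Each of these clusters has weight less than $4m$, so the total is $O(W\log^2m)$ spokes.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:alg}]
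Turn the spokes of Proposition~\ref{prop:far} into tours and distribute them evenly among the drones. Each drone flies a length of $O(\log^2m)\lceil\tau/k\rceil L$. In any solution, some drone flies at least $\lceil\tau/k\rceil$ tours that reach far points, each of length at least $L/2$. So this part is within a factor $O(\log^2m)$ for both objectives.

The part of $\alpha$ with $r\le H/2$, if nonempty, is handled by tour splitting \cite{fhk}. Let $r_0\le H/2$ be its largest distance from $B$, and let $\ell^*$ be the least total length of a set of tours covering $\alpha$. Take the segments of this part together with a minimum spanning tree of their endpoints and $B$. The segments have length at most $\ell^*$ and the tree at most $2\ell^*$. Doubling all edges gives a closed walk of length $\ell_0\le6\ell^*$.

Cut the walk into $k\lceil\ell_0/(kH)\rceil$ equal parts, and join the ends of each part to $B$. Every resulting tour has length at most $H+2r_0\le L$. If the tours are distributed evenly, each drone flies at most
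\[
\frac{\ell_0}{k}+2r_0\Big\lceil\frac{\ell_0}{kH}\Big\rceil\le\frac{2\ell_0}{k}+2r_0 .
\]
The optimal makespan is at least $\ell^*/k$ and at least $2r_0$, so this is within a constant factor. For Mintour take $k=1$. Since $\ell^*\le\tau^*L$, we get $O(\tau^*)$ tours.
\end{proof}

\section{Conclusions and future research}\label{sec:concl}

We have shown that the number of lines governs the approximability of segment inspection with limited-range drones. A factor $O(\log^2m)$ is achievable for any team. Under ETH, a factor $O((\log m)^\gamma)$ with $\gamma<1/4$ is not, even for one drone and parallel lines. The constant-factor guarantee of \cite{source} thus extends to every fixed number of lines, and under ETH the constant must grow with that number.

The right exponent, between $1/4$ and $2$, remains to be found. Our lower bound uses ETH rather than $\mathrm P\ne\mathrm{NP}$. Its instances have unevenly spaced lines, coordinates with many digits, and segments very close to the limit of the range. It does not decide whether a constant factor is possible for polynomially bounded integer coordinates. It also uses the length of the segments in Lemma~\ref{lem:legs}~b), so the case of point targets in the Euclidean plane is not settled here. Finally, we have not optimized the constants of the algorithm or tested it experimentally.

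\end{document}
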